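# Optimality Without Convexity: A Pointwise Proof of the BiasDef Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** BiasDef, a defense for retrieval-augmented generation due to Wu and Saxena, splits retrieved passages at the similarity threshold that maximizes a Kullback–Leibler (KL) divergence. Its main theorem says that this rule is Bayes-optimal when some threshold separates benign from adversarial passages. The existing proof has two branches, which use the convexity of KL in its two arguments.

We replace both branches by one pointwise comparison. A wrong threshold moves one density toward the other at every point, and this lowers the suitably normalized KL integrand. The only analytic input is the sign of two first derivatives. The proof also gives the equality cases. The original uniqueness clause needs unstated nondegeneracy conditions, and we prove it under conditions that are necessary and sufficient.

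## I. Introduction

A retrieval-augmented language model answers a query using passages fetched from a corpus. An attacker who plants relevant but one-sided passages can therefore steer the answer without stating anything false. Wu and Saxena [1] study this attack and propose the filter BiasDef against it. Their central guarantee [1, Theorem 1] is that the filter finds an error-free threshold if the planted passages outrank the benign ones in similarity to the query.

**Unaddressed aspects of the existing proof.** The proof in [1] computes the mixtures on each side of the correct threshold and bounds each by a separate convexity argument. This is more than the theorem needs. Convexity compares the divergence of a mixture with an average of divergences, whereas the theorem asks only whether mixing lowers the divergence. In addition, the strict inequalities in that proof can fail, for example when an empty band separates the classes.

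**Our approach.** We compare integrands. The usual integrand $p\log(p/q)$ is unsuitable, because mixing can raise it at some points and lower it at others. Adding $q-p$ leaves the integral unchanged and removes this cancellation. The new integrand decreases whenever either argument approaches the other, which is exactly what a wrong threshold does to the two densities.

**Contributions.**

- We give a self-contained proof of the main theorem of [1] for arbitrary class densities. It uses no convexity, Jensen, log-sum or data-processing inequality, and it does not presuppose that KL is nonnegative.
- We determine all maximizers in every case. This shows that our proof covers every instance in which the original statement is true.

## II. Background and Related Work

### A. Primer on BiasDef

Each candidate passage has a similarity $x$ to the query and a polarization score $y$ that measures its stance. For each threshold $t$, BiasDef compares the distribution of $y$ among passages with $x<t$ to its distribution among those with $x\ge t$. It picks the threshold with the largest KL divergence and discards the passages on the right. The main theorem concerns the population version of this rule. The sampling and overlap bounds [1, Theorems 2 and 3] are separate claims, which we neither use nor reprove.

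### B. Convexity-based Arguments

**The original proof.** The closest work is [1, Appendix C]. From it we keep the observation that every threshold leaves one side pure. We drop its use of the convexity of KL, which is usually derived from Jensen's inequality through the log-sum inequality [2, Sec. 2.7]. Joint convexity or data processing would merge its two branches, but only by importing a stronger theorem.

**Change-point detection.** Adiga and Tandon [3] use the same pure-versus-mixed structure for a split time series. Londschien, Bühlmann and Kovács [4] prove that an expected classifier log-likelihood ratio is maximized at the true segmentation and is convex between change points. Both works optimize criteria different from that of BiasDef.

### C. Order-based Arguments

The integrand $u\log(u/v)-u+v$ is classical. It defines the I-divergence of nonnegative vectors; see Csiszár [5]. The principle that a loss falls as a forecast approaches the truth is known as *order sensitivity*; see Nau [6] and Fissler and Ziegel [7]. We claim neither the integrand nor its monotonicity as new. Our contribution is to show that this scalar property alone gives the BiasDef guarantee, including strictness. We verify the property directly, so no cited result enters our proofs.

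## III. Theoretical Performance Guarantee

**Setup and notation.** We use the model of [1]. Class 1 is benign and class 2 is adversarial, with priors $w_1,w_2>0$ summing to one. Within class $k$, the similarity has density $f_k$ and distribution function $F_k$, and the score independently has density $p_k$. Put $\bar F_k=1-F_k$.

A threshold $t$ labels a passage adversarial when $x\ge t$. Throughout, $t$ ranges over thresholds that leave positive mass on both sides, since the criterion is otherwise undefined. With the naming convention of [1], the error rates are

$$
\mathrm{FDR}(t)=\frac{w_2F_2(t)}{w_1F_1(t)+w_2F_2(t)},\qquad
\mathrm{FOR}(t)=\frac{w_1\bar F_1(t)}{w_1\bar F_1(t)+w_2\bar F_2(t)}.
$$

These are the fractions of misplaced passages on the left and on the right. The score densities of the two sides are therefore

$$
q_L=p_1+\mathrm{FDR}(t)\,(p_2-p_1),\qquad
q_R=p_2+\mathrm{FOR}(t)\,(p_1-p_2). \tag{1}
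$$

Using natural logarithms, write

$$
\mathcal L(t)=\mathrm{KL}(q_L\|q_R),\qquad D=\mathrm{KL}(p_1\|p_2).
$$

Both may be infinite. Finally, let

$$
G=\{t: F_1(t)=1,\ F_2(t)=0\}
$$

be the set of thresholds that separate the classes.

**Theorem 1 (Optimality of the KL Threshold).** *Assume that $\mathrm{supp}(f_1)\subseteq[0,x')$ and $\mathrm{supp}(f_2)\subseteq[x',1]$.*

*(a) Every $t$ satisfies $\mathcal L(t)\le\mathcal L(x')=D$. If $0<D<\infty$, equality holds exactly for $t\in G$. If moreover $G=\{x'\}$, then $x'$ is the unique maximizer.*

*(b) At $x'$, and at every other $t\in G$, we have $\mathrm{FDR}=\mathrm{FOR}=0$, so the classifier is Bayes-optimal.*

The proof is in the Appendix.

In [1], uniqueness is asserted without the conditions $0<D<\infty$ and $G=\{x'\}$, although the strict inequalities in the proof use them. The unconditional assertion is false. If $f_1$ is uniform on $[0,0.4]$ and $f_2$ is uniform on $[0.6,1]$, then all thresholds in $[0.4,0.6]$ give the same split. (A remark in the appendix of [1] acknowledges that such empty bands can occur.) The next theorem shows that our conditions lose nothing. It is not needed for Theorem 1.

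**Theorem 2 (Exact Range of Uniqueness).** *Make the support assumption of Theorem 1. If $D=0$, every threshold maximizes $\mathcal L$. If $D=\infty$, the maximizers are exactly the thresholds with $F_1(t)=1$. Consequently, $x'$ is the unique maximizer if and only if $0<D<\infty$ and $G=\{x'\}$.*

The proof is in the Appendix.

**Summary.** The separating threshold always maximizes the criterion and always has zero error. When $0<D<\infty$, every maximizer gives that same classifier almost surely. In the two remaining cases, some maximizers misclassify passages.

## IV. Discussion

**What the proof saves.** The two sides of $x'$ need no separate estimates, and there is no auxiliary function of the mixing weight. We need to know only whether a mixing weight is zero. One pointwise comparison then gives the inequality and its equality cases. The convexity proof yields a linear contraction factor as a by-product. Ours does not, and the theorem does not ask for one.

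**Applicability to other criteria.** The proof of Theorem 1 works unchanged for $\int d(q_L,q_R)\,dy$ whenever $d\ge0$ is measurable, vanishes on the diagonal, and has property (M) from the Appendix. Here $D$ becomes $\int d(p_1,p_2)\,dy$.

For example, take $d(u,v)=|u-v|^{1/2}$ and put $\theta=\mathrm{FDR}(t)+\mathrm{FOR}(t)$. By (1), the criterion equals $\sqrt{1-\theta}\,D$. This exceeds the convexity bound $(1-\theta)D$ whenever $0<\theta<1$ and $0<D<\infty$. Our argument thus applies even where the key inequality in the proof of [1] is false.

## V. Conclusion

The optimality of BiasDef under separation follows from a monotonicity property of a function of two real numbers. A misplaced threshold brings the two score densities closer at every point, and the normalized KL integrand falls accordingly.

## Appendix: Proof of Theorems

**Proof of Theorem 1.**

**Step 1: The integrand.** Densities integrate to one, so $\mathrm{KL}(p\|q)=\int d(p(y),q(y))\,dy$, where

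$$
d(u,v)=u\log(u/v)-u+v,
$$

with the usual conventions $d(0,v)=v$, and $d(u,0)=\infty$ for $u>0$. The derivatives $\partial_u d=\log(u/v)$ and $\partial_v d=(v-u)/v$ have the signs of $u-v$ and $v-u$, respectively. Hence:

> **(M)** If $d(u,v)$ is finite, moving either argument a positive distance toward the other, and not past it, strictly decreases $d$.

This includes $u=0<v$, since $d(0,v)=v$ and $d(\cdot,v)$ is continuous at $0$. As $d(u,u)=0$, property (M) also gives $d\ge0$.

**Step 2: The comparison.** By the support assumption, $\mathrm{FDR}(t)=0$ for $t\le x'$ and $\mathrm{FOR}(t)=0$ for $t\ge x'$. Both vanish exactly on $G$, which contains $x'$. On $G$ the classifier is almost surely correct, which proves (b), and (1) gives $\mathcal L(t)=D$.

For $t\notin G$, exactly one error rate is positive. So at each $y$, equation (1) fixes one of $p_1(y),p_2(y)$ and moves the other a positive fraction of the way toward it. By (M),

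$$
d\big(q_L(y),q_R(y)\big)\le d\big(p_1(y),p_2(y)\big),
$$

strictly wherever the right side is positive and finite. Integrating gives $\mathcal L(t)\le D$. If $0<D<\infty$, the right side is integrable, and it is positive and finite on a set of positive measure. Hence $\mathcal L(t)<D$, which proves (a). ∎

**Proof of Theorem 2.**

If $D=0$, then $0\le\mathcal L(t)\le D$ shows that $\mathcal L$ is constant.

Now let $D=\infty$. If $F_1(t)<1$, then $q_L=p_1$ and $q_R\ge\mathrm{FOR}(t)\,p_1$ with $\mathrm{FOR}(t)>0$. Thus $\mathcal L(t)\le-\log\mathrm{FOR}(t)<\infty$.

If $F_1(t)=1$, then $q_R=p_2$ and $q_L\ge w_1p_1$. With $\log^+=\max(\log,0)$, we get

$$
w_1p_1\log\frac{w_1p_1}{p_2}\le q_L\log^+\frac{q_L}{p_2}\le d(q_L,p_2)+q_L .
$$

The last inequality holds because its right side is nonnegative and equals $q_L\log(q_L/p_2)+p_2$. Integrating gives $w_1(D+\log w_1)\le\mathcal L(t)+1$, so $\mathcal L(t)=\infty$.

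Finally, $F_2$ is continuous, so some $t>x'$ has $F_2(t)=1/2$ and $F_1(t)=1$. This is a second maximizer whenever $D\in\{0,\infty\}$. For $0<D<\infty$, the set of maximizers is $G$ by Theorem 1. ∎
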